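# Overcoming Sensor Feedback Limitations by Probing: Approximating Wide-Area Control from One Bus in Classical Multi-Machine Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Linear analysis indicates that damping control from a local phase angle measurement has to give up transient stability margin. It is shown that this limitation can be overcome in the nonlinear swing equations, because the response of one bus to small changes in its own power injection determines every rotor angle. This is proved for two quasi-static network models with known parameters. The first is lossless, has constant voltages, and uses only the local phase angle. It requires a transformer at each machine, known loads outside finitely many hyperplanes, and a stable power flow solution with angles below 90° on lines that form loops. The second is a lossy ac network with unknown, varying loads. It uses the local voltage phasor and active and reactive probing, and requires moderate loading and explicit nondegeneracy conditions. In both models, a sufficiently fast and accurate local controller, started from a known state, approximates any Lipschitz wide-area controller for the same actuator. The approximation is uniform over bounded disturbances for which the wide-area loop stays in a compact part of the operating region. A limit on precision remains. Near a regular equilibrium of the first model, noise $\varepsilon$ and input amplitude $a$ allow $n$ rotor angles to be resolved to order $\varepsilon/a^{n-1}$, and no better. For a stressed, lightly damped two-machine system, a local controller is shown to improve both the damping and the critical amplitude of angle-increasing pulses at either machine.

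## I. Introduction

A power oscillation damping controller can use measurements from its own bus or signals from a wide-area measurement system (WAMS). The first option needs no communication, but it can worsen the first swing after a remote disturbance. This was observed in studies of the Pacific HVDC Intertie [2], and wide-area signals have been proposed to reconcile damping with transient response [3]. It is therefore important to know whether the local bus lacks the required information.

Björk, Obradović, Harnefors, and Johansson [1] studied this question on a linearized two-machine model. They showed that a linear filter cannot estimate the inter-area mode correctly at all frequencies from the local phase angle. Every linear time-invariant damping controller therefore amplifies some disturbance. They concluded that local damping costs transient stability margin whatever the design method, and left general multi-machine systems and voltage measurements for future work. A related small-signal limitation for a single actuator is derived in [4]. Unknown-input observers can reconstruct remote signals [5], but need at least as many measurements as disturbance channels.

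In a known linear model, the response to the control input can be subtracted from the measurement, so varying the input reveals nothing. In a nonlinear model it may reveal a great deal. This idea underlies signal injection [6] and output feedback schemes that alternate between estimation and control [7]. Nonlinearity is also known to permit identification from one measurement point in elliptic equations [8] and in networks with generic node nonlinearities [9]. In power systems, local measurements have long been used to estimate a Thévenin equivalent [10]. The closest work is that of Bhela, Kekatos, and Veeramachaneni [11], who infer unmetered loads by inverter probing. Their conditions give generic rank of a Jacobian and require each unmetered bus to be adjacent to a metered one.

This work shows that, under the conditions of Section II, probing at a single bus determines all rotor angles, however many and however distant the machines are. The reconstruction uses only the power flow equations, so disturbances may act on all machines at once and with arbitrary waveforms. The main result is that a local controller can then approach the damping and the transient stability margins of any delay-free Lipschitz wide-area controller. The results of [1] for linear controllers are unaffected. Their conclusion about all design methods, however, fails for the nonlinear model from which they start. The price of using one bus is measurement accuracy, and its exact order is derived.

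Section II presents the models, and Section III collects the required results from the literature. Section IV proves the filtering and feedback results and the accuracy limit. Section V returns to the two-machine system of [1], and Section VI gives conclusions.

## II. Nonlinear Power System Model

In this section the swing equations are combined with two network models. The first extends the nonlinear model of [1] to many machines. The second includes losses, voltage magnitudes, and unknown loads.

### A. Swing Dynamics

Consider $n\ge2$ classical machines with rotor angles $\delta\in\mathbb R^n$ and speeds $\omega$:

$$
\dot\delta=\omega,\qquad M\dot\omega=p+d-D\omega-P_e(\delta,u,s),\qquad y=Y(\delta,u,s)+\eta. \tag{1}
$$

Here $M$ and $D$ are the inertia and damping matrices, $p$ is the scheduled power, and $d$ is an unknown disturbance. The vector $s$ contains any unknown network injections. The input $u$ is injected at the control bus, numbered 0, where $y$ is measured with noise $|\eta|\le\varepsilon$. Line and actuator dynamics are neglected, as in [1].

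The functions $P_e$ and $Y$ come from a fixed branch of solutions to the power flow equations. They are real analytic on an open *operating region* $\mathcal O$ of points $(\delta,u,s)$. The model and $\mathcal O$ are invariant under a common rotation of all angles. Compactness, equilibria, and distances between trajectories are understood modulo this rotation.

### B. Constant-Voltage Network

Let buses $0,\dots,N$ form a connected lossless network with constant voltage magnitudes. Machine $i$ is connected through its transient reactance to terminal bus $i$, for $i=1,\dots,n$. The only line at a terminal bus is the step-up transformer. The topology is otherwise arbitrary. For any positive coefficients $b_{kl}$ and $c_i$, let

$$
U(\theta,\delta)=-\sum_{\text{lines }kl}b_{kl}\cos(\theta_k-\theta_l)-\sum_{i=1}^nc_i\cos(\theta_i-\delta_i).
$$

With known constant injections $P=(P_0,\dots,P_N)$, the network equations are

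$$
\partial U/\partial\theta=P+ue_0,\qquad P_e=\partial U/\partial\delta,\qquad Y=\theta_0, \tag{2}
$$

where $e_0$ is the unit vector of bus 0. There is no variable $s$. A line is called *radial* if it lies on no loop of lines. The following is assumed throughout $\mathcal O$.

- **(A1)** The matrix $H=\partial^2U/\partial\theta^2$ is positive definite.
- **(A2)** Angle differences are less than $\pi$ in magnitude across radial lines and transient reactances, and less than $\pi/2$ across all other lines.
- **(A3)** $\sum_{k=1}^Nm_kP_k\ne0$ for all integers $|m_k|\le16^{N+1}$ such that $m_k\ne0$ at some end of a radial line.

Conditions (A1) and (A2) hold whenever all angle differences are below $\pi/2$. They also allow radial tie lines to swing beyond that value. Condition (A3) excludes finitely many hyperplanes of injections, which do not depend on the reactances or on the state.

### C. AC Network with Unknown Loads

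Let the machines have internal voltages $E_i=|E_i|e^{j\delta_i}$, with known nonzero magnitudes. Buses $1,\dots,N$ have voltages $v_k$ and unknown complex power injections $s_k$. The input $u$ is also complex. All other elements, including lossy lines and impedance loads, are linear and are described by

$$
v=\kappa v_0+AE+ZI,\qquad I_0=g_0v_0+g^TE-\lambda^TI. \tag{3}
$$

The injected currents satisfy $\bar I_k=s_k/v_k$ and $\bar I_0=u/v_0$. The measurement is $Y=v_0\ne0$.

We assume that all $\kappa_k\ne0$ and that $A$ has rank $n$. The rank condition holds, for instance, if $Z$ is invertible and each machine has its own terminal among buses $1,\dots,N$. Define

$$
\psi_k=\frac{(AE)_k}{\kappa_k},\qquad \mu_k=\frac{\bar\lambda_ks_k}{\kappa_k},\qquad v_k^\circ=\kappa_k(v_0+\psi_k).
$$

Thus $v^\circ$ is the voltage profile without constant-power loads. The following is assumed throughout $\mathcal O$.

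- **(B1)** For every $k$, $\sum_l|Z_{kl}s_l|/|v_k^\circ v_l^\circ|<1/4$ and $|v_k/v_k^\circ-1|<1/2$.
- **(B2)** The numbers $v_0+\psi_k$ lie in an open half-plane bounded by a line through the origin. So do the numbers $\mu_k$, possibly in another such half-plane.
- **(B3)** $\psi_k\ne\psi_l$, unless the rows $A_k/\kappa_k$ and $A_l/\kappa_l$ are identical.

Condition (B1) is a standard certificate for the high-voltage solution [12]. Condition (B2) limits the spread of voltage angles and of power factors. Condition (B3) excludes a nowhere dense set of rotor angles.

### D. Mechanical Analogy

In [1], the machines are pictured as masses on a plank, whose motion at one point does not show which mass was pushed. Suppose instead that the masses are joined by springs that soften when stretched. Pressing on one point then measures a stiffness that depends on the positions of all masses. The change of stiffness with force gives a second relation, the next derivative a third, and so on. Linearization removes all of these relations. The question is whether, taken together, they determine every position.

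## III. Observability by Probing

We first define the property to be proved, and then state four known results.

**Definition 1 (Observability by Probing):** Model (1) is *observable by probing* if every compact $\mathcal K\subset\mathcal O$ admits an $r_0>0$ with the following property. If $(\delta,u,s)$ and $(\delta',u,s')$ belong to $\mathcal K$, $|\delta-\delta'|\le r_0$, and $Y(\delta,\cdot,s)=Y(\delta',\cdot,s')$ near $u$, then $\delta=\delta'$.

**Lemma 1 (Residues [13]):** A finite extension $\mathbb F$ of $\mathbb C(u)$ is the field of meromorphic functions on a compact connected Riemann surface. For nonzero $f\in\mathbb F$, the residue of $df$ is zero at every point, and the residue of $df/f$ is the order $\operatorname{ord}f$. A nonconstant $f$ has a pole and satisfies $|\operatorname{ord}f|\le\deg f=[\mathbb F:\mathbb C(f)]$.

**Lemma 2 (Stieltjes Matrices [14]):** An irreducible, symmetric, positive definite matrix with nonpositive off-diagonal entries has an entrywise positive inverse.

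**Lemma 3 (Finitely Many Experiments [15]):** Let $f(x,w)$ be real analytic for $x$ in an open subset of $\mathbb R^\ell$ and $w$ in an open ball. There are points $w_1,\dots,w_{2\ell+1}$ such that $f(x,w_r)=f(x',w_r)$ for all $r$ implies $f(x,\cdot)=f(x',\cdot)$.

**Lemma 4 (Łojasiewicz Inequality [16]):** Let $f$ and $g$ be real analytic near a compact semialgebraic set on which $f=0$ implies $g=0$. Then $|g|\le C|f|^\alpha$ on that set, for some $C$ and some $\alpha\in(0,1]$.

## IV. Power System Sensor Feedback with Probing

First, both network models are shown to be observable by probing. Second, the main result is proved: this property allows wide-area feedback to be approximated locally. Last, the required measurement accuracy is determined.

### A. Filtering — Local Measurement $y=\theta_0$

The work done by the probing input has an algebraic part, stored in the lines, and a logarithmic part, due to the loads. The proof below separates them by residues, a device familiar from functional transcendence [17].

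**Proposition 1:** Consider (2) under (A1)–(A3), and let $(\delta,u_0),(\delta',u_0)\in\mathcal O$. Suppose that $\theta_0(\delta,u)-\theta_0(\delta',u)$ equals a constant for $u$ near $u_0$. Then every $\delta_i-\delta_i'$ equals that constant. In particular, the model is observable by probing.

*Proof:* Fix $\delta$ and $\delta'$, and regard the two solutions $\theta$ and $\theta'$ as functions of $u$ on a small interval. Primes denote the second solution.

*Step 1: Every bus responds to the input.* Choose $u_1$ so that every line cosine of either solution is nonzero at $u_1$, unless it vanishes identically. Let $S$ be the set of buses joined to bus 0 by lines with nonzero cosine in the first solution. At $u_1$, the matrix $H$ is block diagonal with respect to $S$ and its complement. Since $H\,\partial_u\theta=e_0$, we have $\partial_u\theta_k=0$ outside $S$.

By (A2), only radial lines can have negative cosines. Let $\sigma_k=-1$ if an odd number of these lines separate $k$ from bus 0, and let $\sigma_k=1$ otherwise. Lemma 2 applies to $(\sigma_kH_{kl}\sigma_l)_{k,l\in S}$ and gives $\sigma_k\partial_u\theta_k>0$ on $S$.

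A line leaving $S$ would have an identically zero cosine, and hence a constant angle. Yet exactly one of its ends would have a nonzero derivative. Thus $S$ contains all buses. At $u_1$, for every bus and line,

$$
\partial_u\theta_k\ne0,\qquad \operatorname{sgn}\cos(\theta_k-\theta_l)=\operatorname{sgn}(\partial_u\theta_k\,\partial_u\theta_l). \tag{4}
$$

The same holds for $\theta'$.

*Step 2: The difference $\theta_k-\theta_k'$ is constant at both ends of every radial line.* Put $\zeta_k=e^{j\theta_k}$. Equations (2) are Laurent polynomial in $\zeta$ with coefficients in $\mathbb C(u)$, and their Jacobian is invertible by (A1). Each $\zeta_k$ is therefore algebraic over $\mathbb C(u)$, and Lemma 1 applies to $\mathbb F=\mathbb C(u,\zeta,\zeta')$.

The energies $U$ and $U'$ belong to $\mathbb F$. By (2), $dU=u\,d\theta_0+\sum_{k=0}^NP_k\,d\theta_k$, and likewise for $U'$. Since $d\theta_0=d\theta_0'$, subtraction gives

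$$
j\,d(U-U')=\sum_{k=1}^NP_k\frac{d(\zeta_k/\zeta_k')}{\zeta_k/\zeta_k'}.
$$

Taking residues at any point of the Riemann surface yields

$$
\sum_{k=1}^Nm_kP_k=0,\qquad m_k=\operatorname{ord}(\zeta_k/\zeta_k'). \tag{5}
$$

To bound $m_k$, introduce coordinates $\tilde\zeta_k=1/\zeta_k$. The relations $\zeta_k\tilde\zeta_k=1$ and the power balances at buses $1,\dots,N$ are $2N+1$ quadrics in $\mathbb C^{2N+2}$. Their Jacobian has full rank along the solution, which thus lies on a one-dimensional irreducible component of their zero set. By Bézout's inequality [18], this curve has degree at most $\Lambda=2^{2N+1}$, the product of the degrees.

On the curve, $\zeta_k$ has degree at most $\Lambda$, and the quadratic function $u$ has degree at most $2\Lambda$. The same holds for the second solution. Hence

$$
[\mathbb F:\mathbb C(\zeta)]\le[\mathbb C(\zeta'):\mathbb C(u)]\le2\Lambda .
$$

It follows that $\zeta_k$, and similarly $\zeta_k'$, has degree at most $2\Lambda^2$ in $\mathbb F$. Therefore $|m_k|\le4\Lambda^2=16^{N+1}$.

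If $k\ge1$ is an end of a radial line, (A3) and (5) now give $m_k=0$ at every point. So $\zeta_k/\zeta_k'$ is constant. For $k=0$, the claim is the hypothesis.

*Step 3: The angles across the transient reactances agree.* Let terminal bus $i$ be connected to bus $l$, and put $\phi=\theta_i-\delta_i$ and $\chi=\theta_i-\theta_l$. The transformer is radial, so Step 2 gives $\phi'=\phi+\alpha$ and $\chi'=\chi+\beta$ with constants $\alpha,\beta$. The power balance at bus $i$ reads

$$
c_i\sin\phi+b_{il}\sin\chi=P_i=c_i\sin(\phi+\alpha)+b_{il}\sin(\chi+\beta). \tag{6}
$$

By (4), $\zeta_i$ is nonconstant and has a pole. There, $d\phi=d\zeta_i/(j\zeta_i)$ has a simple pole with residue $R\ne0$. The function $\sin\phi$ also has a pole, and by (6) so does $\sin\chi$. Thus $e^{j\sigma\chi}$ has a pole for one sign $\sigma=\pm1$, and $e^{-j\sigma\chi}d\phi$ is regular.

Multiply (6) by $d\phi$ and take residues. The forms $\sin\phi\,d\phi$ and $\sin(\phi+\alpha)\,d\phi$ are exact, so

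$$
b_{il}\operatorname{Res}(\sin\chi\,d\phi)=P_iR=e^{j\sigma\beta}\,b_{il}\operatorname{Res}(\sin\chi\,d\phi).
$$

Since $P_i\ne0$ by (A3), we obtain $e^{j\beta}=1$. Then $\sin(\phi+\alpha)=\sin\phi$ with $\phi$ nonconstant. Hence $\alpha\in2\pi\mathbb Z$, and $\alpha=0$ by (A2).

*Step 4: The line angles agree.* Work at $u_1$ and write $\theta_{kl}=\theta_k-\theta_l$. By Step 3, each machine delivers the same power in both solutions. The net line flow out of each bus is therefore the same, and so is the flow on each radial line. On a radial line, the cosines also have equal signs, by (4) and Step 2. Hence $\theta_{kl}=\theta_{kl}'$ there.

Multiplying the difference of the balances at bus $k$ by $\theta_k-\theta_k'$ and summing gives

$$
\sum_{\text{lines }kl}b_{kl}(\sin\theta_{kl}-\sin\theta_{kl}')(\theta_{kl}-\theta_{kl}')=0.
$$

The radial terms vanish. By (A2), every other term is positive unless $\theta_{kl}=\theta_{kl}'$. Thus $\theta_k-\theta_k'$ is the same at all buses, and by Step 3 it equals every $\delta_i-\delta_i'$. ∎

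**Remark 1:** Proposition 1 holds at every state in $\mathcal O$ and for all reactances. Condition (A3) cannot simply be omitted. Two machines with identical reactances and terminal loads, connected to the same bus, can exchange their angles without changing $\theta_0(\delta,\cdot)$.

### B. Filtering — Local Measurement $y=v_0$

With the full local phasor, the loads need not be known. As in [19], a voltage and its conjugate are treated as independent variables. Sending only one of them to infinity then exposes each load bus as a pole.

**Proposition 2:** The ac network (3) under (B1)–(B3) is observable by probing.

*Proof:* Fix $\delta$ and $s$. Replace $\bar v_0$ by an independent variable $w$, and put $\tilde v_k^\circ=\bar\kappa_k(w+\bar\psi_k)$. Consider

$$
f_k=1+\sum_l\frac{Z_{kl}\bar s_l}{v_k^\circ\tilde v_l^\circ\tilde f_l},\qquad
\tilde f_k=1+\sum_l\frac{\bar Z_{kl}s_l}{\tilde v_k^\circ v_l^\circ f_l}. \tag{7}
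$$

Let $\mathcal U$ be the open set of $(v_0,w)$ for which the moduli of the coefficients in each sum add up to less than $1/4$. On $\mathcal U$, the right-hand side maps the polydisc $|f_k-1|,|\tilde f_k-1|\le1/2$ into itself and is a contraction in the maximum norm. So (7) has a unique solution there, holomorphic in $(v_0,w)$. When $w=\bar v_0$, (B1) identifies it with the physical solution $f_k=v_k/v_k^\circ$, $\tilde f_k=\bar f_k$.

The function

$$
J(v_0,w)=\bar g_0w+\overline{g^TE}-\sum_k\frac{\mu_k}{(v_0+\psi_k)f_k}
$$

is holomorphic on $\mathcal U$, and (3) gives $u=v_0J(v_0,\bar v_0)$. In particular, $u\mapsto v_0$ has a smooth left inverse and is a local diffeomorphism.

Now take two points of $\mathcal K$ as in Definition 1. Their functions $J$ and $J'$ agree on an open piece of the plane $w=\bar v_0$. Their Taylor series then agree, so $J=J'$ on the corresponding connected component of $\mathcal U\cap\mathcal U'$.

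By (B2) and compactness, for small enough $r_0$ there is a unit complex number $\nu$ such that all $\bar\nu(v_0+\psi_k)$ and $\bar\nu(v_0+\psi_k')$ have positive real parts. Along the ray $w=\bar v_0+t\bar\nu$, $t\ge0$, every $|\tilde v_k^\circ|$ increases to infinity for both points. The ray therefore stays in $\mathcal U\cap\mathcal U'$, and $f_k,f_k'\to1$ by (7). Letting $t\to\infty$ in $J-\bar g_0w=J'-\bar g_0w$ gives

$$
\overline{g^TE}-\sum_k\frac{\mu_k}{v_0+\psi_k}=\overline{g^TE'}-\sum_k\frac{\mu_k'}{v_0+\psi_k'}. \tag{8}
$$

The argument applies to all nearby $v_0$, so (8) is an identity of rational functions. By (B2), no residues cancel. The sets $\{\psi_k\}$ and $\{\psi_k'\}$ are thus equal.

By (B3), distinct values $\psi_k$ are uniformly separated on $\mathcal K$. For small $r_0$, it follows that $\psi_k'=\psi_k$ for every $k$. Hence $A(E-E')=0$, which gives $E=E'$ and $\delta=\delta'$. ∎

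### C. Feedback — Local Versus Wide-Area Measurements

Let $x=(\delta,\omega)$. An ideal wide-area controller measures $x$ without noise or delay:

$$
u=K(x,\xi),\qquad\dot\xi=F(x,\xi). \tag{9}
$$

The functions $K$ and $F$ are locally Lipschitz and invariant under common rotation. Write $X=(x,\xi)$, and mark the trajectories of (1) and (9) by a superscript $\mathrm w$. The initial state is known.

A family of disturbances $(d,s)$ on $[0,T]$ is called *admissible* if:

- the signals $d$ are measurable and uniformly bounded;
- the signals $s$ are uniformly Lipschitz between jumps, and the jumps are at least a fixed time apart; and
- $X^{\mathrm w}$ stays in a fixed compact set, and $(\delta^{\mathrm w},u^{\mathrm w},s)$ stays in a fixed compact set $\mathcal K_0\subset\mathcal O$.

**Proposition 3 (Main Result):** Suppose that (1) is observable by probing, as in Proposition 1 or 2. Fix a controller (9), an admissible family, and a probing amplitude $a>0$. There are $C,\gamma>0$ such that, for every sufficiently small $\varepsilon>0$, a causal controller that measures only $y$ keeps the system in $\mathcal O$ and achieves

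$$
|X(t)-X^{\mathrm w}(t)|\le C\varepsilon^\gamma,\qquad|u(t)-u^{\mathrm w}(t)|\le a+C\varepsilon^\gamma \tag{10}
$$

on $[0,T]$. This holds for every disturbance in the family and all noise $|\eta|\le\varepsilon$.

Suppose in addition that all $(d,s)$ take the same constant value after $T$, and that the states $X^{\mathrm w}(T)$ lie in a compact subset of the region of attraction of an exponentially stable equilibrium. If $K$ and $F$ are continuously differentiable near that equilibrium, then (10) can be achieved for all $t\ge0$.

*Proof: Step 1: Stable reconstruction.* Choose a compact set $\mathcal K\subset\mathcal O$ that contains a neighborhood of $\mathcal K_0$ and is, modulo rotation, a finite union of closed balls. Decrease $a$ so that points near $\mathcal K$ remain in $\mathcal O$ when $u$ changes by at most $a$.

By Lemma 3, there are offsets $w_1,\dots,w_m$, with $|w_r|<a$ and $m=2\dim\mathcal O+1$, such that

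$$
\mathcal Y(\delta,u,s)=\big(Y(\delta,u+w_r,s)\big)_{r=1}^m
$$

determines the function $w\mapsto Y(\delta,u+w,s)$. Definition 1 and Lemma 4 then give

$$
|\delta-\delta'|\le C\,|\mathcal Y(\delta,u,s)-\mathcal Y(\delta',u,s')|^\alpha \tag{11}
$$

whenever both points lie in $\mathcal K$ and $|\delta-\delta'|\le r_0$. Put $\gamma=\alpha/2$ and $h=\varepsilon^\gamma$, so that $\varepsilon\le h^2$.

*Step 2: The controller.* Let $t_q=qh$. On $[t_q,t_{q+1})$, the controller holds an estimate $\hat x=(\hat\delta_q,\hat\omega_q)$, initially equal to $x(0)$. It runs $\dot\xi=F(\hat x,\xi)$ and applies $u=K(\hat x,\xi)$, except during the bursts $[t_q-\varepsilon,t_q)$, $q\ge1$.

During a burst, it freezes the input at its current value $\bar u$. It applies $\bar u+w_1,\dots,\bar u+w_m$ in turn and samples $y$ at each level. This round is performed three times.

For each round, it selects a point $(\hat\delta,\bar u,\hat s)\in\mathcal K$ with $|\hat\delta-\hat\delta_{q-1}|\le r_0/2$ whose value of $\mathcal Y$ is closest to the samples. The new estimate $\hat\delta_q$ is the componentwise median of the three results, and

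$$
\hat\omega_q=(\hat\delta_q-\hat\delta_{q-1})/h.
$$

*Step 3: Estimation error.* Fix a small $\varrho>0$ and consider the time up to which $|X-X^{\mathrm w}|\le\varrho$. All constants below are uniform over the disturbances, the noise, and $q$. We show by induction that

$$
|\hat\delta_q-\delta(t_q)|=O(h^2),\qquad|\hat x-x|=O(h). \tag{12}
$$

Assume this for $q-1$. Apart from the offsets, the input is then within $O(\varrho+h)$ of $u^{\mathrm w}$. For small $\varrho$ and $h$, the system stays in a fixed compact subset of $\mathcal O$, so $\omega$ and $\dot\omega$ are bounded. Moreover, $(\delta(t_q),\bar u,s(t))\in\mathcal K$ for every $t$ in the burst. This point is a candidate in the selection, since $|\delta(t_q)-\hat\delta_{q-1}|=O(h)$.

At most one round contains a load jump. In each of the others, this candidate fits the samples to within $O(\varepsilon)$, and so does the selected point. The two are at most $r_0$ apart in $\delta$. By (11), the error is $O(\varepsilon^\alpha)=O(h^2)$, with a constant independent of the previous error. The median inherits this bound. The bound on $\hat\omega_q$ follows since $\dot\omega$ is bounded, which proves (12).

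*Step 4: Tracking error.* The state $X$ satisfies the wide-area closed-loop equation with an additive error $e(t)$. By (12), $e=O(h)$ between bursts. It is bounded during the bursts, which occupy a fraction $\varepsilon/h\le h$ of the time. The integral of $|e|$ over any unit interval is thus $O(h)$.

Grönwall's inequality gives $|X-X^{\mathrm w}|=O(h)$ up to time $T$. For small $\varepsilon$ this is less than $\varrho$, so the restriction in Step 3 never becomes active. This proves (10).

For the last claim, first enlarge $\mathcal K_0$ to contain the entire wide-area trajectories, whose closure is compact. By exponential stability, there is a quadratic norm in which the closed loop contracts at a rate $\sigma>0$ on a ball around the equilibrium. Increase $T$ until all $X^{\mathrm w}$ remain in the ball of half that radius. For $t\ge T$ and small $\varrho$,

$$
\tfrac{d}{dt}|X-X^{\mathrm w}|\le-\sigma|X-X^{\mathrm w}|+|e|.
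$$

The error therefore remains $O(h)$ for all time. ∎

**Remark 2 (Damping and Stability Margins):** Consider a compact family of pulses, with durations bounded away from zero, after each of which the wide-area loop returns to such an equilibrium without reaching the boundary of $\mathcal O$. By continuous dependence, Proposition 3 applies. A single local controller then maintains synchronism for the whole family, so the wide-area stability margin can be approached arbitrarily closely. Oscillations decay at the wide-area rate, down to a ripple of size $C\varepsilon^\gamma$.

### D. Remaining Limitations — Measurement Accuracy

Proposition 3 requires small noise. For the constant-voltage network, the relation between noise and resolution can be found exactly. Call $(\delta,u)$ *regular* if the gradients with respect to $\delta$ of $\theta_0,\partial_u\theta_0,\dots,\partial_u^{n-1}\theta_0$ are linearly independent.

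**Proposition 4:** Under (A1)–(A3), the regular points are open and dense in $\mathcal O$. If $(\delta^*,0)$ is a regular equilibrium, there are $c_0,C>0$ such that the following holds for all small $a$.

1. Any $\delta$ near $\delta^*$ is determined to within $C\varepsilon/a^{n-1}$ by $n$ samples of $\theta_0$ with errors at most $\varepsilon$, taken at inputs $|u|\le a$.
2. Put $\vartheta=c_0\min\{1,\varepsilon/a^{n-1}\}$. For every causal controller with $|u|\le a$ and a positive delay, however small, there are two disturbances of size $O(\vartheta+a)$, with noise bounded by $\varepsilon$, that produce identical measurements. Starting from the equilibrium, they displace the rotor angles by $\pm\vartheta\nu+O(\vartheta^2)$ for all $t\ge1$. Here $\nu$ is a fixed unit vector that is not a common rotation.

*Proof:* Regularity means that the Wronskian of the $n$ functions $u\mapsto\partial\theta_0/\partial\delta_i$ is nonzero, which is an open condition. Suppose the Wronskian vanishes on an open box. These analytic functions are then linearly dependent for each $\delta$ in the box. Every sampling map $\delta\mapsto(\theta_0(\delta,u_r))_r$ thus has rank less than $n$. By the constant rank theorem, it is not injective near a point of maximal rank. This contradicts Proposition 1 and Lemma 3, which proves density.

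For 1), sample at $n$ equally spaced inputs in $[0,a]$ and form the divided differences of orders $0,\dots,n-1$. As $a\to0$, they converge in $C^1$, as functions of $\delta$, to the first $n$ Taylor coefficients of $\theta_0$ at $u=0$. By regularity, they have uniformly Lipschitz inverses on a fixed ball around $\delta^*$. Forming them amplifies the errors by $O(a^{1-n})$.

For 2), regularity gives an analytic curve $\Gamma(\sigma)$ through $\Gamma(0)=\delta^*$ on which the first $n-1$ Taylor coefficients are constant. Its unit tangent $\nu$ is not a common rotation, since a rotation changes $\theta_0$. By Taylor's theorem,

$$
|\theta_0(\Gamma(\sigma),u)-\theta_0(\delta^*,u)|\le C|\sigma||u|^{n-1}. \tag{13}
$$

Let $u(t)$ be the input generated when the controller receives $y=\theta_0(\delta^*,u)$. The delay makes this signal well defined. Let $\chi(t)$ rise smoothly from rest at 0 to rest at 1 during $[0,1]$, and remain there. Put

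$$
\delta^\pm=\Gamma(\pm\vartheta\chi),\qquad d^\pm=M\ddot\delta^\pm+D\dot\delta^\pm-p+P_e(\delta^\pm,u),\qquad\eta^\pm=\theta_0(\delta^*,u)-\theta_0(\delta^\pm,u).
$$

Both trajectories solve (1) with the same $u$ and $y$. The disturbances are $O(\vartheta+a)$, and (13) gives $|\eta^\pm|\le\varepsilon$ when $c_0$ is small. ∎

## V. Nonlinear Two-Machine Study

In this section the trade-off of [1] is examined in the nonlinear model from which it was derived:

$$
M\ddot\delta_i+D\dot\delta_i=p_i+d_i-b_i\sin(\delta_i-\theta),\qquad u+\sum_{i=1}^2b_i\sin(\delta_i-\theta)=0. \tag{14}
$$

Here $p_1=-p_2=p$ with $0<p<\min(b_1,b_2)$. The control bus is away from the electrical midpoint, so $b_1\ne b_2$. The model has no terminal buses and is treated directly.

### A. Filtering — Local Measurement $y=\theta$

Let $z=\delta_1-\delta_2$ and $Be^{j\bar\theta}=b_1e^{j\delta_1}+b_2e^{j\delta_2}$. Then

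$$
B^2=b_1^2+b_2^2+2b_1b_2\cos z,\qquad\theta=\bar\theta+\arcsin(u/B).
$$

On $\mathcal O=\{0<z<\pi,\ |u|<B\}$, the slope $\partial_u\theta=(B^2-u^2)^{-1/2}$ determines $z$. The value of $\theta$ then determines both rotor angles. The model is thus observable by probing. The linearization in [1] replaces this slope by a constant.

### B. Feedback — Damping and Transient Stability

With $\Pi(z)=b_1b_2\sin z/B$, subtracting the two swing equations gives

$$
M\ddot z+D\dot z=2p+d_1-d_2-2\Pi\sqrt{1-u^2/B^2}+\frac{b_1^2-b_2^2}{B^2}\,u.
$$

On $[0,\pi]$, the transfer $\Pi$ rises from 0 to $\min(b_1,b_2)$ and falls back to 0. The equation $\Pi=p$ has a stable solution $z_s$ and an unstable solution $z_u>z_s$. Put $V(z)=2\int_{z_s}^z(\Pi-p)$. The system is called *stressed* if $V(0)>V(z_u)$, which holds when $p$ is close enough to $\min(b_1,b_2)$.

Fix any $k>0$ and let $\rho(\dot z)=\rho_0\tanh(k\dot z/\rho_0)$. For small $\rho_0$, the implicit function theorem gives a smooth wide-area feedback $u=K(z,\dot z)=O(\rho_0)$ such that

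$$
M\ddot z+D\dot z+\rho(\dot z)+\frac{dV}{dz}=d_1-d_2. \tag{15}
$$

It raises the small-signal damping coefficient from $D$ to $D+k$.

As in [1], consider pulses that increase the angle difference. These are $d_1=\bar d$ or $d_2=-\bar d$ during $[0,\tau]$, with $\bar d\ge0$, applied at the stable equilibrium. A pulse is *survived* if $|z|<\pi$ for all time.

**Proposition 5:** Suppose that (14) is stressed, and fix $k>0$ and $0<\tau_1<\tau_2$. There is a $\Delta>0$ such that, for every sufficiently small $D>0$ and then every sufficiently small $\varepsilon$, a controller measuring only $\theta$ has the following property. If the uncontrolled system survives a pulse of amplitude $\bar d$ and duration $\tau\in[\tau_1,\tau_2]$, then the controlled system survives all pulses of that duration with amplitudes in $[\bar d,\bar d+\Delta]$, at either machine. For these pulses it follows the damped dynamics (15) for all time, in the sense of (10).

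*Proof:* First let $D=0$. Let $S$ be the set of $(\bar d,\tau)$, with $\tau\in[\tau_1,\tau_2]$, for which the uncontrolled solution $z^\circ$ never exceeds $z_u$. It is closed by continuous dependence, and bounded because $dV/dz$ is bounded.

Take a point of $S$ with $\bar d>0$, and let $z_m$ be the maximum of $z^\circ$ on $[0,\tau]$. Then

$$
\bar d\,(z_m-z_s)\le V(z_u). \tag{16}
$$

Indeed, if $z_m$ is a turning point, the left-hand side equals $V(z_m)$. Otherwise it is the energy at time $\tau$, when $\dot z^\circ>0$, and a larger value would carry $z^\circ$ past $z_u$.

For the solution of (15), put $W=M\dot z^2/2+V(z)$. For $0<t\le\tau$,

$$
W=\bar d\,(z-z_s)-\int_0^t\rho(\dot z)\dot z\,dt<\bar d\,(z-z_s).
$$

This solution thus passes each position more slowly than $z^\circ$, and cannot reach a turning point of $z^\circ$. Hence $z\le z_m$ on $[0,\tau]$. By (16), $W<V(z_u)$ during the pulse, and $W$ does not increase afterwards. Since the system is stressed, $z$ stays in $(0,z_u)$. It converges to $z_s$ by LaSalle's principle.

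Convergence within $(0,\pi)$ to an exponentially stable equilibrium persists under small changes of $(\bar d,\tau,D)$. By compactness, it holds for all pulses within some distance $2\Delta$ of $S$, for all small $D$.

An uncontrolled solution that exceeds $z_u$ goes on to reach $\pi$, since $dV/dz<0$ on $(z_u,\pi]$. Exceeding $z_u$ is an open condition in $(\bar d,\tau,D)$, and it holds for all large $\bar d$, uniformly in small $D$. For small $D$, every pulse survived without control is therefore within $\Delta$ of $S$.

Finally, $\omega_\Sigma=\omega_1+\omega_2$ satisfies $M\dot\omega_\Sigma+D\omega_\Sigma=d_1+d_2+u$. For $D>0$, the full wide-area state thus converges to an exponentially stable equilibrium. Proposition 3, applied to the pulses within $2\Delta$ of $S$ at both machines, gives the controller. ∎

## VI. Conclusions

The information available at a single bus of a nonlinear power system has been studied. Under (A1)–(A3) or (B1)–(B3), probing reveals all rotor angles, and a local controller can approach the damping and transient stability of ideal wide-area feedback. In the stressed, lightly damped two-machine system, both can be improved at once for pulses at either end.

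In these models, the benefit of WAMS is a matter of precision. In the constant-voltage network, at fixed resolution, the tolerable noise scales as $a^{n-1}$. This is mild for two equivalent machines and becomes severe when many machines must be resolved.

The results establish existence, and the controller has not been designed for implementation. It relies on known network parameters and on probing that is fast compared with the rotor motion, while line and converter dynamics limit that speed in practice. Quantifying this limit remains open, as do short circuit faults and unknown network loads when only the phase angle is measured.

## References

[1] J. Björk, D. Obradović, L. Harnefors, and K. H. Johansson, "Influence of sensor feedback limitations on power oscillation damping and transient stability," arXiv:1911.03342.

[2] D. Trudnowski, D. Kosterev, and J. Undrill, "PDCI damping control analysis for the western North American power system," in *Proc. IEEE PES General Meeting*, 2013.

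[3] R. T. Elliott, P. Arabshahi, and D. S. Kirschen, "A generalized PSS architecture for balancing transient and small-signal response," arXiv:1908.10338.

[4] H. Wang *et al.*, "Feasibility of Pareto-improving damping control of forced oscillations: The active-power case," arXiv:2611.17661.

[5] A. Patel, "A framework to control inter-area oscillations with local measurement," arXiv:2007.12426.

[6] P. Combes, A. K. Jebai, F. Malrait, P. Martin, and P. Rouchon, "Adding virtual measurements by signal injection," in *Proc. American Control Conf.*, 2016.

[7] H. Shim and A. R. Teel, "Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback," *Automatica*, vol. 39, 2003.

[8] M. Salo and L. Tzou, "Inverse problems for semilinear elliptic PDE with measurements at a single point," *Proc. Amer. Math. Soc.*, vol. 151, 2023.

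[9] M. Vanelli and J. M. Hendrickx, "Local identifiability of networks with nonlinear node dynamics," arXiv:2412.08472.

[10] K. Vu, M. M. Begovic, D. Novosel, and M. M. Saha, "Use of local measurements to estimate voltage-stability margin," *IEEE Trans. Power Syst.*, vol. 14, 1999.

[11] S. Bhela, V. Kekatos, and S. Veeramachaneni, "Smart inverter grid probing for learning loads: Part I – Identifiability analysis," arXiv:1806.08834.

[12] C. Wang, A. Bernstein, J.-Y. Le Boudec, and M. Paolone, "Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks," *IEEE Trans. Smart Grid*, vol. 9, 2018.

[13] O. Forster, *Lectures on Riemann Surfaces*. Springer, 1981.

[14] R. S. Varga, *Matrix Iterative Analysis*, 2nd ed. Springer, 2000.

[15] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

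[16] E. Bierstone and P. D. Milman, "Semianalytic and subanalytic sets," *Publ. Math. IHÉS*, vol. 67, 1988.

[17] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, 1971.

[18] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, vol. 24, 1983.

[19] J. Baillieul and C. I. Byrnes, "Geometric critical point analysis of lossless power system models," *IEEE Trans. Circuits Syst.*, vol. 29, 1982.
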